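\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Dil}{dil}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}

\title[On the Komlós--Major--Tusnády theorem on nilpotent groups]
{On the Komlós--Major--Tusnády theorem\\ for random walks on nilpotent groups}
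\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how closely a random walk on a Carnot group can be coupled with
Brownian motion during $n$ steps, in probability and for the
Carnot--Carathéodory distance. For the simple random walk on a free nilpotent
group with at least two generators, an error $n^{o(1)}$ is achievable if and
only if the step $s$ is at most two. For $s\geq3$ the optimal exponent is
positive and lies between $\frac{s-3}{6(s-1)}$ and $\frac{s-2}{6s}$, so it
tends to $1/6$. The same holds for Gaussian horizontal increments. On the
other hand, an error $n^{o(1)}$ is achievable on every Carnot group of step
$s$ if the increments have all moments and share with the heat kernel those of
homogeneous degree at most $s+1$. The lower bounds come from the speed of the
hyperbolic development of the path, together with a multiscale construction in
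step three.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Random walks on Carnot groups and our main results}

A centered random walk on $\dR^m$ with exponential moments can be coupled with
a Brownian motion so that the two stay within $O(\log n)$ of each other during
$n$ steps. This is the theorem of Komlós, Major and Tusnády \cite{KMT},
extended to vectors by Einmahl \cite{Ein} and Zaitsev \cite{Zai}. On a
nilpotent group, a rescaled random walk still converges to a Brownian motion
\cite{SV}. Bonnefont, Chafaï and Herry \cite{BCH} use this convergence to carry
a logarithmic Sobolev inequality from a Gaussian walk to the heat kernel on
groups of step two, and they ask about more general Carnot groups. Their
computation shows that each increment acts on the end point through the whole
path. This suggests asking whether the walk and its limit are really close as
paths, in the geometry of the group.

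We show that the answer depends on the step. On free nilpotent groups, their
walk with horizontal increments, as well as the simple random walk, can follow
the Brownian motion at distance $n^{o(1)}$ in step two, but not in any higher
step (Theorem \ref{th:srw}).

\subsection*{The model}

\subsubsection*{Carnot groups}
Let $G$ be a Carnot group of step $s$, with identity $e$, Lie algebra
$\fg=V_1\oplus\dots\oplus V_s$ and dilations $\Dil_\lambda$. We fix a scalar
product for which the layers are orthogonal, and an orthonormal basis
$X_1,\dots,X_m$ of $V_1$. We regard the $X_i$ as left-invariant vector fields
and write $\hat X_i$ for the right-invariant ones. A word $I$ of length $|I|$
defines products $X^I$ and $\hat X^I$. The left-invariant
Carnot--Carathéodory distance is $d$, and $|g|:=d(e,g)$. The Brownian motion
$(H_t)$ starts from $e$ and has generator $\frac12\Delta$, where
$\Delta:=\sum_iX_i^2$. The law $\gamma$ of $H_1$ has a smooth positive density.

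\subsubsection*{Random walks}
Let $\cP_k$ be the space of polynomials of homogeneous degree at most $k$ in
exponential coordinates, a coordinate of $V_j$ having degree $j$. A law $\mu$
on $G$ is \emph{admissible} if it has moments of all orders and agrees with
$\gamma$ on $\cP_2$. Its walk is $S_n:=\xi_1\cdots\xi_n$, where the $\xi_i$ are
independent with law $\mu$. On $\cP_k$, the operator
$P\mapsto\E P(\,\cdot\,\xi_1)$ is unipotent, and its logarithm is
$\frac12\Delta$ plus terms which lower the degree by at least three. Hence,
for all polynomials $P$ and all $q<\infty$,
\begin{equation}\label{eq:mom}
\E P(\Dil_{1/\sqrt n}S_n)\longrightarrow\int P\dd\gamma
\qquad\text{and}\qquad
\E|S_n|^q\leq C_qn^{q/2},
\end{equation}
uniformly over families of admissible laws with bounded moments.

\subsubsection*{The coupling exponent}
Let $S,S'$ be the walks of $\mu,\mu'$. We denote by $\kappa(\mu,\mu')$ the
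infimum of the $a>0$ for which there are couplings, one for each $n$, such
that
\[
\P\Bigl(\max_{k\leq n}d(S_k,S'_k)\leq n^a\Bigr)\longrightarrow1 .
\]
No adaptedness is required of the couplings. We set
$\kappa(\mu):=\kappa(\mu,\gamma)$, which corresponds to $S'_k=H_k$. A
logarithmic or polylogarithmic approximation would imply $\kappa(\mu)=0$.

\subsubsection*{Free nilpotent groups}
Let $\dF_{m,s}$ be the free Carnot group of step $s$ with $m\geq2$ generators.
Its layers are spaces of Lie polynomials in $X_1,\dots,X_m$, so that
$\exp(\log g)$ can be computed in the tensor algebra. In degrees at most $s$,
this identifies $\dF_{m,s}$ with a multiplicative group of tensors, and
$\E H_t=\exp(t\Delta/2)$, see \cite{FV,LV}. We write $K_r(\mu)$ for the
component of degree $r$ of $\E\exp(\log\xi_1)-\exp(\Delta/2)$.

Let $\rho$ be the representation of the free Lie algebra given by
\[
\rho(X_1)=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
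\rho(X_2)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\rho(X_i)=0\quad(i>2).
\]
Tensors act on functions of a row vector $v=e^u(\cos\phi,\sin\phi)$ through
$X_if(v)=\frac{\mathrm d}{\mathrm dt}f(ve^{t\rho(X_i)})|_{t=0}$. Explicitly,
\begin{equation}\label{eq:polar}
X_1=\cos2\phi\,\partial_u-\sin2\phi\,\partial_\phi,\quad
X_2=\sin2\phi\,\partial_u+\cos2\phi\,\partial_\phi,\quad
\Delta=\partial_u^2+2\partial_u+\partial_\phi^2 .
\end{equation}
For a tensor $K$ of positive degree, $Ku$ is a function of $\phi$ only. We
denote its average over the circle by $\chi(K)$. The average of
$\log|ve^{\rho(x)}|$ over unit vectors $v$ is elementary to compute, and gives
\begin{equation}\label{eq:cosh}
\sum_{k\geq1}\frac{\chi(x^k)}{k!}=\log\cosh\sqrt{x_1^2+x_2^2}
\qquad\text{for small }x\in V_1 .
\end{equation}

\subsection*{Main results}

\begin{theorem}[Horizontal walks]\label{th:srw}
Let $G=\dF_{m,s}$ with $m\geq2$. Let $\mu$ be the law of $\exp(x)$, where the
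random vector $x\in V_1$ has moments of all orders, mean zero, identity
covariance and vanishing third moments. If $s\leq2$ then $\kappa(\mu)=0$. If
$s\geq3$ then
\[
\kappa(\mu)>0
\qquad\text{and}\qquad
\frac{s-3}{6(s-1)}\leq\kappa(\mu)\leq\frac{s-2}{6s}.
\]
\end{theorem}

When $x$ is uniform on $\{\pm\sqrt m\,X_i\}$, this is the simple random walk on
the discrete free nilpotent group, whose word metric is comparable to $d$. When
$x$ is Gaussian and $m=s=2$, it is the sub-elliptic walk of \cite{BCH}. The
theorem follows from two more general statements.

\begin{theorem}[Upper bound]\label{th:up}
Let $G$ be any Carnot group of step $s$, let $r\geq3$, and let $\mu$ be an
admissible law which agrees with $\gamma$ on $\cP_{r-1}$. Then
\[
\kappa(\mu)\leq\frac{(s+2-r)_+}{2s(r-1)} .
\]
In particular $\kappa(\mu)=0$ if $\mu$ agrees with $\gamma$ on $\cP_{s+1}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{th:low}
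Let $G=\dF_{m,s}$ with $m\geq2$, let $r\geq4$ be even, and let $\mu$ be an
admissible law which agrees with $\gamma$ on $\cP_{r-1}$ and satisfies
$\chi(K_r(\mu))\neq0$. Assume that either
\begin{enumerate}
\item[(i)] $r\leq s$ and $0<a<\dfrac{s+1-r}{2(s-1)(r-1)}$, or
\item[(ii)] $s=3$, $r=4$ and $0<a<\kappa_0$, where $\kappa_0>0$ is a universal
constant.
\end{enumerate}
Then $\P(\max_{k\leq n}d(S_k,H_k)\leq n^a)\to0$ for every sequence of
couplings.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:srw}]
The law $\mu$ agrees with $\gamma$ on $\cP_3$, and
$K_4(\mu)=\E x^4/24-\Delta^2/8$. We have $\Delta^2u=0$ by \eqref{eq:polar}, so
\eqref{eq:cosh} gives $\chi(K_4(\mu))=-\frac1{12}\E(x_1^2+x_2^2)^2<0$. Both
theorems thus apply with $r=4$.
\end{proof}

\subsection*{Structure of the paper}
Section \ref{se:disc} compares these results with earlier work. Theorem
\ref{th:up} is proved in Section \ref{se:up}, and the two parts of Theorem
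\ref{th:low} in Sections \ref{se:low} and \ref{se:three}.

\section{Discussion and comparison with other approximations}\label{se:disc}

\subsubsection*{Novelty}
The invariance principle on Lie groups is due to Stroock and Varadhan
\cite{SV}; see \cite{BFH} for the rough path topology. Rates at a fixed time
are given by Bentkus and Pap \cite{BP} and by Bénard and Breuillard \cite{BB}.
For whole paths, Friz and Kifer \cite{FK} prove almost sure invariance
principles for iterated sums of any order, allowing dependent increments, with
a gain of an unspecified power of $n$ over the diffusive scale. Davie
\cite{Dav} and Flint and Lyons \cite{FL} use dyadic couplings to approximate
Lévy areas in numerical schemes. Bonnefont and Juillet \cite{BJ} show that two
co-adapted Brownian motions on the Heisenberg group, with distinct horizontal
starting points, cannot stay at bounded distance. We know of no earlier result
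showing that the Komlós--Major--Tusnády theorem fails for a simple random walk
on a nilpotent group.

\subsubsection*{The exponent $1/6$}
Here is the heuristic. On a block of $T$ steps, a discrepancy in the fourth
moments has relative size $1/T$. With $n/T$ blocks it can be detected when
$T\ll n^{1/3}$, that is, at spatial scales below $n^{1/6}$. In $\dR^m$, very
small displacements of the path suffice to hide it. In a free group of step
$s$, two paths at distance $R$ bound a ladder of loops, each of which is
invisible up to order $R^{s+1}$, and much less can be hidden.

\subsubsection*{No fixed number of moments is enough}
By \eqref{eq:cosh}, $\chi$ is non-zero in every even degree. Adding a suitable
smooth compactly supported function to the density of $\gamma$ therefore
produces laws as in Theorem \ref{th:low}(i), for every even $r$ with
$4\leq r\leq s$. So in the last assertion of Theorem \ref{th:up}, $\cP_{s+1}$
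cannot be replaced by $\cP_{s-1}$ when $s\geq4$ is even, nor by $\cP_s$ when
$s=3$.

\subsubsection*{Origin of the methods}
The upper bound starts from the derivative of $S_n$ with respect to Gaussian
increments, as in \cite{BCH}. It combines Lindeberg's method with Malliavin
calculus \cite{Nua}; see \cite{BC} for the use of the latter in central limit
theorems. Matching moments with the heat kernel is the principle of cubature on
Wiener space \cite{LV}. In the lower bounds, the cutting into small loops comes
from rough path theory \cite{FV}. Hambly and Lyons \cite{HL} used the
hyperbolic development to study signatures. Lyapunov exponents are not
continuous under small perturbations \cite{Boc}, so we prove a one-sided
estimate, with a variant of the Lyapunov norms of Pesin theory, and apply it to
both walks.

\subsubsection*{Extensions and open questions}
We do not determine $\kappa$ exactly for any fixed $s\geq3$, and our $\kappa_0$
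is not explicit. When $\kappa=0$, our argument gives neither a logarithmic rate
nor an almost sure statement. It would also be interesting to know on which
non-free groups the simple random walk has $\kappa=0$.

\section{Proof of Theorem \ref{th:up}}\label{se:up}

By gluing couplings,
$\kappa(\mu,\mu'')\leq\max(\kappa(\mu,\mu'),\kappa(\mu',\mu''))$. We shall pass
through intermediate laws of a special form. An admissible law is
\emph{regular} if it is the law of $\xi=\eta\beta$, where $\eta$ and $\beta$
are independent, $\eta$ has moments of all orders, and $\log\beta$ is a
centered Gaussian vector of $\fg$ with covariance $\varsigma^2\Id$,
$\varsigma>0$.

Let $\xi_t=\eta_t\beta_t$ be independent copies. We differentiate and integrate
by parts in the Gaussian variables $\log\beta_t$, conditionally on the
$\eta_t$. For a function or a vector field $W$ of finitely many of these
variables, we write $W=\cO(\lambda)$ if, for all $k\geq0$ and $q<\infty$, the
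Hilbert--Schmidt norm of its $k$-th derivative has $L^q$ norm at most
$C_{k,q}\lambda$. If $W=\cO(\lambda)$ and $W'=\cO(\lambda')$ are vector fields
and $f=\cO(\lambda')$, then
\begin{equation}\label{eq:rules}
fW,\quad Wf,\quad [W,W'],\quad W^*f\qquad\text{are all }\cO(\lambda\lambda'),
\end{equation}
where $W^*$ is the adjoint for the Gaussian measure. The last bound is Meyer's
inequality \cite[Section 1.5]{Nua}. The constants do not depend on the number
of variables.

\begin{lemma}[Spreading a derivative]\label{le:spread}
For a regular law, $1\leq i\leq m$ and $\ell\geq1$, there is a vector field
$A^i_\ell=\cO(\ell^{-1/2})$ in the variables $\beta_1,\dots,\beta_\ell$,
depending only on $(\eta_t,\beta_t)_{t\leq\ell}$, such that
\[
A^i_\ell\bigl(f(S_\ell)\bigr)=(\hat X_if)(S_\ell)\qquad\text{for all smooth }f.
\]
The constants are uniform in $\ell$, and when the law of $\eta$ ranges over a
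segment.
\end{lemma}

\begin{proof}
Let $P_t:=\xi_1\cdots\xi_{t-1}\eta_t$. Moving each $\beta_t$ along the
right-invariant vector $y_t\in\fg$ moves $S_\ell$ along the right-invariant
vector $\sum_t\Ad_{P_t}y_t$. Set
\[
\bar P_t:=\Dil_{1/\sqrt\ell}P_t,\quad
C_t:=\sqrt\ell\,\Ad_{\bar P_t}\Dil_{1/\sqrt\ell},\quad
\Sigma:=\frac1\ell\sum_{t=1}^\ell C_tC_t^*,\quad
y_t:=\frac1\ell C_t^*\Sigma^{-1}X_i .
\]
Then $\sum_tC_ty_t=X_i$, which is equivalent to $\sum_t\Ad_{P_t}y_t=X_i$. This
defines $A^i_\ell$. Given the $\eta$'s, the coordinates of $\bar P_t$ are
Gaussian polynomials of degree at most $s$, so \eqref{eq:mom} gives
$\bar P_t=\cO(1)$. It remains to bound the moments of $\Sigma^{-1}$, for then
each of the $\ell$ components of $A_\ell^i$ is $\cO(1/\ell)$. By the net
argument of \cite[Lemma 2.3.1]{Nua}, it suffices to show that, for all unit
vectors $c$, integers $N\geq2$ and $q<\infty$,
\begin{equation}\label{eq:small}
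\P\bigl(\langle c,\Sigma c\rangle\leq N^{-4s-1}/C\bigr)\leq C_qN^{-q}.
\end{equation}

If $N>\ell$, the term $t=1$ gives the required lower bound on the event
$|\bar P_1|\leq N$. Let now $N\leq\ell$ and $k:=\lfloor\ell/N\rfloor$. We have
\[
\langle c,\Sigma c\rangle\geq\frac1\ell\sum_tf_c(\bar P_t),
\qquad f_c(g):=\sum_{j=1}^m\langle c,\Ad_gX_j\rangle^2 .
\]
The polynomial $f_c$ is non-zero, because $V_1$ generates $\fg$. The variable
$h:=\Dil_{1/\sqrt k}(P_t^{-1}P_{t+k})$ is independent of $P_1,\dots,P_t$ and
has a density. By \eqref{eq:mom}, compactness and the Paley--Zygmund
inequality, $\P(f_c(h)\geq c_0)\geq c_0$ for some $c_0>0$ independent of $k$
and $c$. Moreover $f_c(\bar P_{t+k})=f_{c'}(h)$, where
$c'=\lambda^{-1}\Dil_\lambda\Ad_{\bar P_t}^*c$ and $\lambda^2=k/\ell$. If
$|\bar P_t|\leq N$, then $|c'|\geq N^{-2s}/C$.

Thus, for each $t\leq k$, one of the numbers $f_c(\bar P_{t+jk})$, $0\leq j<N$,
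exceeds $N^{-4s}/C$, except with probability $(1-c_0)^{N-1}+C_qN^{-q}$. By
Markov's inequality, this happens for at least half of the $t\leq k$, except
with twice that probability. Since $k/\ell\geq1/(2N)$, we get
\eqref{eq:small}.
\end{proof}

Integrating by parts, we deduce that the walk of a regular law satisfies
\begin{equation}\label{eq:smooth}
|\E(\hat X^If)(S_\ell)|\leq C_I\,\ell^{-|I|/2}\|f\|_\infty .
\end{equation}

\begin{lemma}[Matching many moments]\label{le:match}
If an admissible law $\mu$ and a regular law $\nu$ agree on $\cP_p$, then
$\kappa(\mu,\nu)\leq1/(p+1)$.
\end{lemma}

\begin{proof}
Let $a>1/(p+1)$ and $\tau:=\lceil n^{2a}\rceil$. For either walk, set
$Y_j:=S_{j\tau}U_j$ for $j\leq n/\tau$, where the $U_j$ are independent of the
walk and of each other, with law $\nu^{*\tau}$. We claim that the two laws of
$(Y_j)$ are within $Cn\tau^{-(p+1)/2}=o(1)$ in total variation. Granting this,
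couple the two walks so that the sequences $(Y_j)$ coincide with probability
tending to one. The $U_j$ and the increments over at most $\tau$ steps have
size $O(n^a)$ in every $L^q$, so a union bound gives $\kappa(\mu,\nu)\leq a$.

To prove the claim, take a smooth compactly supported test function of $(Y_j)$,
bounded by $1$, and replace the laws of the increments one at a time. Consider
the index $i\in((j-1)\tau,j\tau]$, the earlier increments having law $\mu$ and
the later ones law $\nu$. Condition on the earlier increments and on
$U_1,\dots,U_{j-1}$. Given $\xi_i=g$, the expectation of the test function has
the form
\[
F(g)=\E\,\Phi(g\Pi),\qquad \Phi(h)=\E f(hU_j,h\Pi'),\qquad |f|\leq1,
\]
with $\Pi=\xi_{i+1}\cdots\xi_{j\tau}$ and
$\Pi'=\xi_{j\tau+1}\cdots\xi_{(j+1)\tau}$. Applying \eqref{eq:smooth} to $U_j$
and to $\Pi'$, we get $\|X^I\Phi\|_\infty\leq C_I\tau^{-|I|/2}$.

A derivative $X_k$ of $F$ becomes the derivative $\Ad_{\Pi^{-1}}X_k$ of $\Phi$.
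The component of this vector in $V_l$ is a combination of words of length $l$
with coefficients $O(|\Pi|^{l-1})$. Hence
$\|X^IF\|_\infty\leq C_I\tau^{-|I|/2}$ as well. The stratified Taylor
inequality \cite[Corollary 1.44]{FS} provides $P\in\cP_p$ with
\[
|F(g)-P(g)|\leq C|g|^{p+1}\max_{|I|=p+1}\|X^IF\|_\infty .
\]
Therefore $|\int F\dd\mu-\int F\dd\nu|\leq C\tau^{-(p+1)/2}$, and we sum over
$i$.
\end{proof}

\begin{lemma}[Interpolation]\label{le:interp}
Let $\nu_0,\nu_1$ be regular with the same $\varsigma$, and let $\pi_0,\pi_1$
be the corresponding laws of $\eta$. Assume that $\pi_0,\pi_1\geq\gamma/2$, and
that $\pi_1-\pi_0$ has a density $h\in C_c^\infty(G)$ orthogonal to
$\cP_{r-1}$. Then $\kappa(\nu_0,\nu_1)\leq\frac{(s+2-r)_+}{2s(r-1)}$.
\end{lemma}

\begin{proof}
\emph{Derivative of the law.} We first write
\begin{equation}\label{eq:div}
h=\sum_{|I|=r}\hat X^Ih_I,\qquad h_I\in C_c^\infty(G).
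\end{equation}
Let $b$ be a bump function with integral $1$ whose Euclidean moments of orders
$1,\dots,r-1$ vanish. Then
$h=\sum_{|\alpha|<r}c_\alpha\partial^\alpha b+\sum_{|\alpha|=r}\partial^\alpha k_\alpha$,
where $k_\alpha\in C_c^\infty$ and $c_\alpha$ is a multiple of
$\int g^\alpha h$. Only derivatives of homogeneous degree at least $r$ remain.
By homogeneity, each of them is a sum of operators $\hat X^I\circ P$ with $P$ a
polynomial and $|I|\geq r$. This proves \eqref{eq:div}.

Under $\E_\theta$, let the $\eta_t$, $t\geq1$, have law
$(1-\theta)\pi_0+\theta\pi_1$. Let $F$ be a smooth compactly supported function
of $(S_1,\dots,S_n)$. Denote by $A^I_{t,\ell}$ the products of the fields of
Lemma \ref{le:spread}, built on the indices $t,\dots,t+\ell-1$. Right-invariant
derivatives of $F$ in $\eta_t$ and in $\xi_t$ coincide, and they are given by
$A^I_{t,1}F$. So \eqref{eq:div} yields
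\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm d\theta}\E_\theta F
=\sum_{t=1}^n\sum_{|I|=r}\E_\theta\bigl(\Theta_I(\eta_t)\,A^I_{t,1}F\bigr),
\end{equation}
with functions $\Theta_I$ bounded uniformly in $\theta$.

\emph{One dyadic scale.} Fix $t$ and $\ell$, and let
$\Pi:=\xi_t\cdots\xi_{t+2\ell-1}$. Call \emph{bridge field} a vector field in
$\beta_t,\dots,\beta_{t+2\ell-1}$ which annihilates all functions of $\Pi$.
Both $A^i_{t,\ell}$ and $A^i_{t,2\ell}$ act on functions of $\Pi$ as
$\hat X_i$. Hence their difference is a bridge field, and so is the commutator
of a bridge field with $A^i_{t,2\ell}$.

Expand $A^I_{t,\ell}-A^I_{t,2\ell}$ as a telescoping sum, and commute the
bridge field to the right in each term. We obtain a bounded number of terms
$W_1\cdots W_jW$, where $W$ is a bridge field and the orders of the factors
multiply to $\ell^{-r/2}$. Integrating $W_1,\dots,W_j$ by parts and using
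\eqref{eq:rules}, we find a bridge field $W_{t,\ell}=\cO(\ell^{-r/2})$,
independent of $F$, such that
\[
\sum_{|I|=r}\E_\theta\bigl(\Theta_I(\eta_t)(A^I_{t,\ell}-A^I_{t,2\ell})F\bigr)
=\E_\theta(W_{t,\ell}F).
\]

This field moves $S_k$ only if $t\leq k<t+2\ell$. It then moves $S_k$ along the
left-invariant vector $\sum_{l=t}^k\Ad_{S_k^{-1}S_l}y_l$, where $y_l$ is its
component at $\beta_l$ in the left-invariant frame. By \eqref{eq:mom} and the
Cauchy--Schwarz inequality, the projection of this vector on $V_j$ has $L^q$
norm at most
\[
C_q\,\ell^{(j-1)/2}\,\ell^{1/2}\,\ell^{-r/2}=C_q\,\ell^{(j-r)/2}.
\]

\emph{Summation.} Let $L$ be a power of two comparable to $n^{1/(r-1)}\log n$.
Let $W$ be the sum of the $W_{t,\ell}$ over $t\leq n$ and dyadic $\ell<L$. At
most $2\ell$ values of $t$ affect a given $S_k$. So $W$ moves $S_k$ along a
left-invariant vector whose projection $w_{k,j}$ on $V_j$ satisfies
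\begin{equation}\label{eq:disp}
\|w_{k,j}\|_q\leq C_q\,L^{(j+2-r)_+/2}\log n .
\end{equation}
In the remaining terms $A^I_{t,L}F$ we integrate all the derivatives by parts.
This gives $\E_\theta(F\sum_{t\leq n}\zeta_t)$, where the $\zeta_t$ are
centered, $L$-dependent, and of size $O(L^{-r/2})$ in $L^2$. Their sum has
$L^2$ norm $O(\sqrt{nL}\,L^{-r/2})=o(1)$. Thus \eqref{eq:deriv} becomes
\begin{equation}\label{eq:flow}
\Bigl|\frac{\mathrm d}{\mathrm d\theta}\E_\theta F-\E_\theta(WF)\Bigr|
\leq o(1)\|F\|_\infty .
\end{equation}

Let $R:=n^a$ with $a>\frac{(s+2-r)_+}{2s(r-1)}$. Since $(j+2-r)_+/j$ is
non-decreasing in $j$, \eqref{eq:disp} with $q$ large gives
$\E_\theta\max_{k\leq n}\sum_jR^{-j}|w_{k,j}|=o(1)$. Let $d_0$ be the
left-invariant Riemannian distance on $G$, and equip $G^n$ with the distance
\[
\min\Bigl(1,\max_{k\leq n}d_0(\Dil_{1/R}g_k,\Dil_{1/R}g'_k)\Bigr).
\]
By \eqref{eq:flow} and approximation, $|\E_1F-\E_0F|=o(1)$ uniformly over
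$1$-Lipschitz functions $F$. Kantorovich duality gives couplings for which this
distance between the two walks tends to zero in probability. As $d_0$ and $d$
are left-invariant and define the same topology, $R^{-1}\max_kd(S_k,S'_k)$
tends to zero in probability too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Fix $p\geq r$. Let $\mu_\tau$ be the law of $\Dil_{1/\sqrt\tau}S_\tau$. It
agrees with $\gamma$ on $\cP_{r-1}$ and tends to $\gamma$ in the dual space
$\cP_p^*$. On this space, right convolution by the law of $\beta$ tends to the
identity as $\varsigma\to0$. For $\varsigma$ small and $\tau$ large, $\gamma$
and $\mu_\tau$ therefore have preimages $\lambda_0,\lambda_1\in\cP_p^*$ as
close to $\gamma$ as we wish. These preimages agree on $\cP_{r-1}$ and have
mass one.

Using a fixed family in $C_c^\infty(G)$ dual to a basis of $\cP_p$, represent
$\lambda_i$ by a probability measure $\pi_i=\gamma+h_i\dd g\geq\gamma/2$, with
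$h_i\in C_c^\infty(G)$. The associated regular laws $\nu_0$ and $\nu_1$ agree
on $\cP_p$ with $\gamma$ and $\mu_\tau$ respectively. Lemmas \ref{le:match} and
\ref{le:interp} give
\[
\kappa(\mu_\tau,\gamma)\leq\max\Bigl(\frac1{p+1},\frac{(s+2-r)_+}{2s(r-1)}\Bigr).
\]
Since $\tau$ is fixed, dilating back and filling in the intermediate times
shows that $\kappa(\mu)\leq\kappa(\mu_\tau,\gamma)$. Finally we let
$p\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{th:low}(i)}\label{se:low}

The homomorphism which kills $X_3,\dots,X_m$ is $1$-Lipschitz, maps Brownian
motion to Brownian motion, and preserves $\chi(K_r(\mu))$. From now on we may
and do assume that $m=2$.

The next proposition serves for both parts of the theorem. In it,
$N\geq r\geq4$ are fixed integers with $r$ even, and $K$ is a fixed tensor of
degree $r$ with $\chi(K)\neq0$. The positive numbers $\tau,B,\veps,\delta$
depend on $n$, with $1\leq\tau\leq n$, $\sqrt\tau\leq B$ and
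$1/n\leq\veps\leq1$. We write $x\ll y$ if $x/y=O(n^{-c})$ for some $c>0$.

\begin{proposition}[Comparison of speeds]\label{pr:speed}
Let $J:=\lfloor n/\tau\rfloor$. Let $(g_j)_{j\leq J}$ and $(g'_j)_{j\leq J}$ be
two i.i.d.\ sequences in $\dF_{2,N}$, coupled in any way. Assume that
$\E((1+|g_1|^N)\mathbf 1_{|g_1|>B})=O(n^{-q})$ for every $q$, and that
\begin{equation}\label{eq:tens}
\E g_1=\exp(\tau\Delta/2)+\tau K+Z+\sum_{k=r+1}^NK^{(k)},
\qquad |K^{(k)}|\leq C\tau B^{k-r}.
\end{equation}
Here $K^{(k)}$ has degree $k$, and $Z\in V_r$ vanishes unless $r=N$. Assume the
same for $g'_1$, with $K$ replaced by $0$ and possibly other $Z,K^{(k)}$.
Assume finally that
\begin{equation}\label{eq:param}
\veps B^3\ll\tau,\qquad
(\veps B)^{N+1}+\delta\ll\tau\veps^r,\qquad
\veps B\sqrt{n/\tau}\ll n\veps^r .
\end{equation}
Then, with probability tending to one, there are no
$e_0=e,e_1,\dots,e_J\in\dF_{2,N}$ and $D_j\in V_N$ such that
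\begin{equation}\label{eq:ladder}
g'_j=e_{j-1}^{-1}\,g_j\,e_j\exp(D_j),\qquad |e_j|\leq B,\qquad
\veps^N|D_j|\leq\delta\qquad(1\leq j\leq J).
\end{equation}
\end{proposition}

\begin{proof}
Note that $\veps B\ll1$. We may assume that $\delta\geq(\veps B)^{N+1}$. Set
$\rho_\veps(g):=\exp\rho(\Dil_\veps\log g)\in SL_2(\dR)$. If $|g|,|h|\leq CB$,
the Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:hom}
\rho_\veps(gh)=\rho_\veps(g)\rho_\veps(h)+O((\veps B)^{N+1}).
\end{equation}
For a smooth $f$ and $k\leq N$, the expansion of $f(v\rho_\veps(g))$ to order
$k$ is $\sum_{l\leq k}\veps^l(g^{(l)}f)(v)$, where $g^{(l)}$ is the component
of degree $l$ of the tensor $g$.

Let $M_j:=\rho_\veps(g_j)$ if $|g_j|\leq B$, and $M_j:=\Id$ otherwise. With
probability tending to one this truncation changes nothing, and its effect on
the expectations below is negligible. Let $v_0:=(1,0)$ and
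$v_j:=v_0M_1\cdots M_j$. Primes refer to the second sequence.

\emph{The two speeds.} Choose a periodic function $b(\phi)$ with
$\frac12b''=\chi(K)-Ku$, and let $f:=u+\veps^{r-2}b$. By \eqref{eq:polar},
$\Delta u=2$ and $\Delta b=b''$. Lie elements of even degree are mapped by
$\rho$ to skew-symmetric matrices, so $Zu=0$. Also $|Z|\leq CB^r$. Thus
\eqref{eq:tens} gives, uniformly in $v$,
\[
\E f(vM_1)-f(v)=\tau\veps^2+\tau\veps^r\chi(K)
+O\bigl(\tau\veps^{r+1}B+(\veps B)^{N+1}\bigr).
\]
The martingale part of $f(v_j)$ has increments $O(\veps B)$. The same applies
to $v'_j$, with $K=0$. By \eqref{eq:param},
\begin{equation}\label{eq:speeds}
\frac{\log|v_J|-\log|v'_J|}{J\tau\veps^r}\longrightarrow\chi(K)\neq0
\qquad\text{in probability.}
\end{equation}

\emph{A tail estimate.} Define
\[
Q_j:=\max_{j\leq l\leq J}\|M_{j+1}\cdots M_l\|\,\frac{|v_j|}{|v_l|}.
\]
We claim that for every $\alpha\in(0,1)$ and all large $n$,
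\begin{equation}\label{eq:tail}
\P(Q_j>t)\leq C_\alpha t^{-\alpha}\qquad(t>0).
\end{equation}
For $P\in SL_2(\dR)$, regard the two rows as complex numbers $p_1,p_2$, and let
$\zeta(P):=p_2/p_1$. This is the usual map onto the upper half-plane, and
$\|P\|/|p_1|\leq1+|\zeta|$. With $y:=\operatorname{Im}\zeta=|p_1|^{-2}$, the
operator $\Delta$ acts on functions of $\zeta$ as $4y^2$ times the Euclidean
Laplacian. Consider
\[
F:=\operatorname{Re}\bigl((-i\zeta)^\alpha\bigr)+y^\alpha
\geq\cos(\alpha\pi/2)\,|\zeta|^\alpha .
\]
Then $\Delta F=-4\alpha(1-\alpha)y^\alpha$. The left-invariant derivatives of
$F$ of orders $1$, $2$ and $3$ are $O(y^\alpha)$, because
$y^k|\zeta|^{\alpha-k}\leq y^\alpha$ for $k\geq1$. Hence
\[
\E F(PM_1)-F(P)
=\bigl(-2\alpha(1-\alpha)\tau\veps^2+O(\veps^3B^3)\bigr)y^\alpha\leq0 .
\]
So $F(PM_{j+1}\cdots M_l)$ is a positive supermartingale in $l$. Starting it
from the rotation $P$ with first row $v_j/|v_j|$, we obtain \eqref{eq:tail}.

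\emph{Stability.} Suppose that \eqref{eq:ladder} holds and that no truncation
occurs. With $E_j:=\rho_\veps(e_j)$, formula \eqref{eq:hom} gives
\[
M'_j=E_{j-1}^{-1}M_j(\Id+T_j)E_j,\qquad\|T_j\|\leq C\delta .
\]
Thus $w_j:=v'_jE_j^{-1}$ satisfies $w_j=w_{j-1}M_j(\Id+T_j)$. Introduce the
norms
\[
\|w\|_j:=\max_{j\leq l\leq J}|wM_{j+1}\cdots M_l|/|v_l| .
\]
We have $\|w_0\|_0=1$ and $\|wM_j\|_j\leq\|w\|_{j-1}$. Moreover
$\|wT_j\|_j\leq C\delta Q_j|w|/|v_j|\leq C\delta Q_j\|w\|_j$. Therefore
$|w_J|/|v_J|\leq\prod_j(1+C\delta Q_j)$. Since \eqref{eq:ladder} is symmetric
in the two sequences, we conclude that
\[
\bigl|\log|v_J|-\log|v'_J|\bigr|
\leq C\veps B+\sum_{j\leq J}\bigl(\log(1+C\delta Q_j)+\log(1+C\delta Q'_j)\bigr).
\]
By \eqref{eq:tail}, the right-hand side has expectation at most
$C\veps B+C_\alpha J\delta^\alpha$, whatever the coupling. For $\alpha$ close
enough to $1$, this is $o(J\tau\veps^r)$. In view of \eqref{eq:speeds}, the
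probability of \eqref{eq:ladder} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}(i)]
Take $N:=s$, $K:=K_r(\mu)$ and, for a small $c>0$,
\[
\tau:=\lceil n^{2a}\rceil,\qquad B:=n^c\sqrt\tau,\qquad
\veps:=n^{2c-\frac1{2(r-1)}},\qquad\delta:=(\veps B)^{s+1}.
\]
The first and third conditions in \eqref{eq:param} hold for small $c$, because
$a<\frac1{2(r-1)}$. The second holds because $(s-1)a<\frac{s+1-r}{2(r-1)}$.

Let $g_j$ and $g'_j$ be the increments of $S$ and $H$ over
$[(j-1)\tau,j\tau]$. The tail assumption follows from \eqref{eq:mom}. We have
$\E g_1=\exp(\tau\log\E\xi_1)$, and $\log\E\xi_1$ equals $\frac12\Delta+K$ plus
terms of higher degree. This gives \eqref{eq:tens} with $Z=0$. If
$\max_kd(S_k,H_k)\leq n^a$, then \eqref{eq:ladder} holds with
$e_j=S_{j\tau}^{-1}H_{j\tau}$ and $D_j=0$. Proposition \ref{pr:speed} concludes
the proof.
\end{proof}

\section{Proof of Theorem \ref{th:low}(ii)}\label{se:three}

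Here $G=\dF_{2,3}$, whose homogeneous dimension is $Q=10$. The group
$\dF_{2,4}$ is a central extension of $G$ by the three-dimensional space
$V:=V_4$. Choose, in a Borel way, a geodesic from $e$ to each $g\in G$, and let
$\hat g\in\dF_{2,4}$ be the end point of its horizontal lift. Joining
consecutive points by translates of these geodesics turns a finite sequence of
$G$ into a \emph{polygon}.

Two paths at distance one during a time $T$ bound a ladder of $T$ loops. Their
lifts may therefore differ by about $T$ in $V$, which is exactly the size of
the discrepancy that we want to detect. We construct a lift which does better
when one of the paths is Brownian.

\begin{proposition}[Stable lift]\label{pr:lift}
There are $c_*\in(0,1)$ and an integer $b\geq2$ with the following property.
For every large power $T$ of $b$, there is a Borel map
$L:G^{T+1}\to\dF_{2,4}$, invariant under simultaneous left translations, such
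that $L(g_0,\dots,g_T)$ projects onto $g_0^{-1}g_T$ and
\[
|L(g)|\leq CT\Bigl(1+\sum_td(g_{t-1},g_t)\Bigr).
\]
Moreover, outside an event of probability at most $C\exp(-T^{c_*})$, every
sequence $g'_t=H_te_t$ with $\max_t|e_t|\leq1$ satisfies
\[
L(g')=\hat e_0^{-1}\,L(H_0,\dots,H_T)\,\hat e_T\exp(D)
\qquad\text{with }D\in V,\quad|D|\leq CT^{1-c_*}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:low}(ii)]
Let $\kappa_0:=c_*/2000$ and $R:=\lceil n^a\rceil$. Let $T$ be a power of $b$
comparable to $n^{1/1000}$, and set
\[
N=r=4,\qquad\tau:=R^2T,\qquad B:=n^{1/200},\qquad\veps:=n^{-1/10},\qquad
\delta:=C\veps^4R^4T^{1-c_*}.
\]
Then \eqref{eq:param} holds, since $R^2\ll T^{c_*}$. On the $j$-th block of
$\tau$ steps, sample $H$ at the multiples of $R^2$ and apply
$\Dil_R\circ L\circ\Dil_{1/R}$. Call the result $g'_j$, and define $g_j$ from
$S$ in the same way. Both sequences are i.i.d.\ and satisfy the tail assumption
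of Proposition \ref{pr:speed}.

Two lifts of the same element of $G$ differ, as tensors, by an element of $V$.
Comparing $g_1$ with the product of the $\exp(\log\xi_i)$, $i\leq\tau$, we get
$\E g_1=\exp(\tau\Delta/2)+\tau K_4(\mu)+Z$ with $Z\in V$. Comparing $g_1'$
with the Brownian motion of $\dF_{2,4}$, we get the same formula without
$K_4(\mu)$. If $\max_kd(S_k,H_k)\leq n^a$, Proposition \ref{pr:lift} gives
\eqref{eq:ladder} outside an event of vanishing probability. We conclude by
Proposition \ref{pr:speed}.
\end{proof}

The rest of the section proves Proposition \ref{pr:lift}. We first find a
functional of the path which, on average, detects the element of $V$ carried by
a small loop. We then subtract it from the lift, recursively over many scales.

\subsubsection*{Line integrals}
A horizontal form is a pair $\omega=(\omega_1,\omega_2)$ of smooth functions.
We write a Lie element $Z\in V$ in the tensor algebra as
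$Z=\sum_iZ_iX_i=\sum_iX_iZ^i$, and we set $Z\omega:=\sum_iZ_i\omega_i$. Since
$Z$ acts as zero on $G$, we have $Z\omega=0$ for exact forms $\omega_i=X_if$.
The formal adjoint sends $Z$ to $-Z$, hence $Z_i$ to $Z^i$.

Let $\omega$ have compact support. Consider a horizontal loop of length $l$
based at $g$, whose lift to $\dF_{2,4}$ has increment $\exp(D)$. Its iterated
integrals of orders $1$, $2$ and $3$ vanish, and those of order $4$ form the
tensor $D$. Taylor's formula therefore gives
\begin{equation}\label{eq:stokes}
\oint\omega=(D\omega)(g)+O(l^5),\qquad\oint\omega=O(l^4).
\end{equation}
Integrals along Brownian paths are Stratonovich integrals. They are the limits
of the integrals along dyadic polygons \cite{FV}. Suppose that
$d(H_t,H_{t'})\leq A|t-t'|^{0.45}$ on an interval of length $t_0$. Summing
\eqref{eq:stokes} over dyadic triangles, we see that on this interval
\begin{equation}\label{eq:sew}
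\Bigl|\int_{\text{path}}\omega-\int_{\text{chord}}\omega\Bigr|
\leq C(At_0^{0.45})^4 .
\end{equation}

Let now $\omega$ take values in $\dR^p$, and let $h:\dR^p\to V$ be smooth and
bounded, with bounded derivatives and $h(0)=0$. We call $(\omega,h)$ a
\emph{detector}. Let $\Omega(g):V\to\dR^p$ be the map $Z\mapsto(Z\omega)(g)$.
For a function $a:G\to\dR^p$, set
\[
\cK(a):=\int_Gh'(a(g))\,\Omega(g)\dd g\in\operatorname{End}(V).
\]
Let $H^\pm$ be two independent Brownian motions, and let $I^\pm(g)$ be the
integral of $\omega$ along $(gH^\pm_t)_{t\geq0}$. By transience and
\eqref{eq:sew}, the functions $I^\pm$ are almost surely continuous.

\begin{lemma}[Existence of detectors]\label{le:det}
There is $C_0$ such that, for every $p_0>0$, some detector with $\omega$
supported in the unit ball satisfies $\|\cK(a)\|\leq C_0$ for all $a$, and
\[
\P\bigl(\|\cK(I^+-I^-)-\Id\|>1/8\bigr)<p_0 .
\]
\end{lemma}

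\begin{proof}
It suffices to find a detector with $\E\cK(I^+-I^-)=\Id$. Indeed, pulling
$\omega$ back by $\Dil_{2^l}$ and multiplying $h$ by $2^{(Q-4)l}$ amounts to
rescaling $H^\pm$. Combine many of these dilated detectors into one, by
concatenating the forms and averaging the functions $h$. The bound on
$\|\cK(a)\|$ is unchanged, and the ergodic theorem for Brownian scaling gives
the lemma.

By linear combination, it is now enough to prove that no $Z\in V\setminus\{0\}$
satisfies
\begin{equation}\label{eq:blind}
\int_G\E\,h'\bigl(I^+(g)-I^-(g)\bigr)\,(Z\omega)(g)\dd g=0
\end{equation}
for all real-valued $\omega$ and $h$.

\emph{Reduction to harmonic functions.} Suppose that \eqref{eq:blind} holds.
Call $\omega$ coclosed if $\sum_iX_i\omega_i=0$. Examples are
$\omega_i=Z'^i\varphi$, with $Z'\in V$ and $\varphi\in C_c^\infty(G)$. For
coclosed forms, $I^\pm(g)$ are Itô integrals, with mean zero and variance
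$(|\omega|^2*\Gamma)(g)$, where $\Gamma$ is the Green function with pole at
$e$. Approximating $h(a)=a^3$, we get
\[
\int(Z\omega)\,(|\omega|^2*\Gamma)=0\qquad\text{for all coclosed }\omega .
\]
Apply this to $\omega+t\omega'$, where $\omega$ and $\omega'$ have disjoint
supports, and take the coefficient of $t^2$. Shrinking $\omega'$ to $e$ by
dilations, we obtain $\int(Z\omega)\Gamma=0$ for all coclosed $\omega$
supported away from $e$. With $\omega_i=Z'^i\varphi$, this says that $P\Gamma$
is supported at $e$, where $P:=\sum_iZ'_iZ^i$.

For $f\in C_c^\infty(G)$ we have $Pf=-\frac12(\Delta f)*(P\Gamma)$, so $Pf$
vanishes on any open set where $f$ is harmonic. In other words, for every
harmonic $f$, the form $\theta:=(Z^1f,Z^2f)$ satisfies
\begin{equation}\label{eq:closed}
Z'\theta=0\qquad\text{for all }Z'\in V .
\end{equation}

The $Z$ with this property form a subspace of $V$ invariant under the rotations
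of $V_1$. Let $X_3:=[X_1,X_2]$, $Y_i:=[X_i,X_3]$ and $W:=X_1-iX_2$. Under
rotations, $V$ is the sum of the line spanned by $Z_0:=[X_1,Y_1]+[X_2,Y_2]$ and
of an irreducible plane, whose complexification contains $\ad_W^3\bar W$. It
remains to disprove \eqref{eq:closed} for these two elements. We use that a
sub-Laplacian maps polynomials onto polynomials. This holds because its
transpose is multiplication by $\Delta$ in the enveloping algebra, which has no
zero divisors. Let $q:=(x_1+ix_2)^4$.

\emph{The line.} In the tensor algebra,
$Z_0=\Delta X_3-2\sum_{i\leq2}X_iX_3X_i+X_3\Delta$. For harmonic $f$, this
gives
\[
\theta_i=X_iX_3f-2X_3X_if=-X_i(X_3f)+2Y_if .
\]
Let $y_1$ be the coordinate along $Y_1$. Then $\Delta(y_1q)$ is a polynomial on
the Heisenberg quotient $\dF_{2,2}$. Correcting $y_1q$ by such a polynomial, we
find a harmonic $f$ with $Y_1f=q$ and $Y_2f=0$. Up to an exact form,
$\theta=(2q,0)$. For $Z'=\ad_{X_2}^3X_1$ we obtain
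$Z'\theta=2\partial_{x_2}^3q\neq0$.

\emph{The plane.} Take
$Z=Z'=\ad_W^3\bar W=W^3\bar W-3W^2\bar WW+3W\bar WW^2-\bar WW^3$. Then
\[
\theta_1-i\theta_2=-2W^3f,\qquad
\theta_1+i\theta_2=2(W^2\bar W-3W\bar WW+3\bar WW^2)f,
\]
and therefore
\[
Z\theta=2\sum_{k=0}^5c_k\,W^{5-k}\bar WW^kf,\qquad(c_k)=(1,-3,3,3,-3,1).
\]
Let $f$ be harmonic on $\dF_{2,2}$, where $U:=[W,\bar W]=2iX_3$ is central.
Then $W\bar Wf=\frac12Uf$, whence $W^{5-k}\bar WW^kf=(\frac12-k)UW^4f$ and
$Z\theta=-8W^4Uf$. As above, we can choose $f$ with $X_3f=q$, and $W^4q\neq0$.
\end{proof}

\subsubsection*{Construction of the lift}
Set $C_1:=2(C_0+2)$, and fix a detector given by Lemma \ref{le:det} with
$p_0=C_1^{-5}/2$. Constants may now depend on this detector. We choose a large
integer $b_0$, then a large integer $M$, and let $k\to\infty$. Put
\[
\lambda_j:=b_0^kM^j,\qquad\sigma:=\lambda_k^4,\qquad T:=\sigma^2=(b_0M)^{8k},
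\qquad\Lambda:=1.01^k .
\]
For $c\in G$, let $\omega_{j,c}$ be the pull-back of the form $\omega$ by
$g\mapsto\Dil_{1/\lambda_j}(c^{-1}g)$. The corresponding map $\Omega$ is
$\Omega_{j,c}(g)=\lambda_j^{-4}\Omega(\Dil_{1/\lambda_j}(c^{-1}g))$.

Given a polygon $\Pi$ with vertices $g_0,\dots,g_\sigma$, define successively
for $j=1,\dots,k$
\begin{equation}\label{eq:tower}
a_j(c):=\int_\Pi\omega_{j,c}-\sum_{1\leq i<j}\int_G\Omega_{j,c}(g)\,m_i(g)\dd g,
\qquad m_j(c):=\lambda_j^{4-Q}h(a_j(c)).
\end{equation}
By induction, $m_j$ vanishes at distance more than $2\lambda_j$ from $\Pi$. So
$\Xi:=\sum_j\int m_j$ is a well-defined element of $V$, invariant under left
translations of $\Pi$, and $|\Xi|\leq C\sigma(1+\operatorname{length}\Pi)$. We
associate with $\Pi$ the increment of its horizontal lift, multiplied by
$\exp(-\Xi)$. Finally, $L(g_0,\dots,g_T)$ is the product of these elements over
the $\sigma$ consecutive windows of $\sigma$ steps. Only the last assertion of
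Proposition \ref{pr:lift} remains to be proved.

\subsubsection*{A deterministic estimate}
We assume that $d(H_{t-1},H_t)\leq\Lambda$ for all integers $t\leq T$. By the
Gaussian tail of $|H_1|$, this fails with probability at most
$CT\exp(-\Lambda^2/C)$. Consider one window, say $[0,\sigma]$. Let $\Pi$ and
$\Pi'$ be the polygons of $H$ and $g'$; primes refer to $\Pi'$.

The geodesics from $H_t$ to $g'_t$ form, with the two polygons, $\sigma$ loops
of length $O(\Lambda)$. They are based at the points $H_t$, $0\leq t<\sigma$,
and their lifts have increments $\exp(D_t)$ with $|D_t|\leq C\Lambda^4$. Since
$V$ is central, the contribution of the window to $D$ is
\[
D_{\mathrm{win}}:=\sum_tD_t-(\Xi'-\Xi).
\]
Define $V$-valued measures by $\nu_0:=\sum_tD_t\delta_{H_t}$ and
$\nu_j:=\nu_{j-1}-(m'_j-m_j)\dd g$. Then $D_{\mathrm{win}}=\nu_k(G)$. By
\eqref{eq:stokes} and \eqref{eq:tower},
\[
a'_j(c)-a_j(c)=\int\Omega_{j,c}\dd\nu_{j-1}+r_j(c),\qquad
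\lambda_j^{4-Q}\int|r_j|\leq C\Bigl(\frac{\sigma\Lambda^5}{\lambda_j}+\lambda_j^3\Bigr),
\]
where the term $\lambda_j^3$ accounts for the geodesics at the times $0$ and
$\sigma$.

Let $A_j(c)$ be the average of $h'$ over the segment $[a_j(c),a'_j(c)]$, so
that $m_j'-m_j=\lambda_j^{4-Q}A_j(a'_j-a_j)$. Define functions with values in
$\operatorname{End}(V)$ by $\psi_{k+1}:=\Id$ and
\[
\psi_j(g):=\psi_{j+1}(g)
-\lambda_j^{4-Q}\int\psi_{j+1}(c)A_j(c)\Omega_{j,c}(g)\dd c .
\]
If $b_0$ is large enough, then $\|\psi_j\|_\infty\leq(b_0/2)^k$. By
construction,
\[
\int\psi_{j+1}\dd\nu_j=\int\psi_j\dd\nu_{j-1}
-\lambda_j^{4-Q}\int\psi_{j+1}A_jr_j .
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:win}
|D_{\mathrm{win}}|\leq C\Lambda^4\sum_t\|\psi_1(H_t)\|+C\Lambda^5\sigma2^{-k}.
\end{equation}

Fix $g\in G$, and let
$\cK_j(g):=\lambda_j^{4-Q}\int A_j(c)\Omega_{j,c}(g)\dd c$. This is an average
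of operators $\cK(a)$, so its norm is at most $C_0$. Let $x_j:=\|\psi_j(g)\|$,
and let $z_j$ be $\lambda_j$ times the Lipschitz constant of $\psi_j$ on the
ball $B(g,\lambda_j)$. On $B(g,2\lambda_j)$, the function $\psi_{j+1}$ stays
within $2z_{j+1}/M$ of its value at $g$. Hence
\[
x_j\leq\|\Id-\cK_j(g)\|\,x_{j+1}+Cz_{j+1}/M,\qquad
z_j\leq Cx_{j+1}+Cz_{j+1}/M,
\]
with $C$ independent of $M$. Considering $x_j+z_j/\sqrt M$, we deduce that
\begin{equation}\label{eq:riesz}
\|\psi_1(g)\|\leq\prod_{j=1}^k\Bigl(\|\Id-\cK_j(g)\|+\frac C{\sqrt M}\Bigr).
\end{equation}

\subsubsection*{Good scales}
Let $t_0:=0$ and $t_j:=\lambda_j^2/M$ for $j\geq1$, so that
$t_{j+1}=M\lambda_j^2$. The times $t$ within $t_{k+1}$ of an end of the window
contribute at most $CM\Lambda^4\sigma2^{-k}$ to \eqref{eq:win}. Fix any other
time. After translations in time and space, this time is $0$, we have $H_0=e$,
and the path is a piece of a two-sided Brownian motion.

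Let $I_j^\pm(g)$ be the integral of $\omega$ along
$g\Dil_{1/\lambda_j}(H_{\pm t_j}^{-1}H_{\pm t})$, for $t_j\leq t\leq t_{j+1}$.
Fix $\vartheta>0$ such that $\|\cK(a)-\cK(a')\|\leq1/8$ whenever
$|a-a'|\leq3\vartheta$ on the unit ball. We call a scale $j\in[1,k]$
\emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(a)] $\|\cK(I^+_j-I^-_j)-\Id\|\leq1/8$, and
$|I_j^\pm(g)-I_j^\pm(g')|\leq\vartheta$ whenever $|g|\leq1$ and
$d(g,g')\leq M^{-1/4}$.
\item[(b)] $|H_t|>5\lambda_j$ for all $t$ in the window with $|t|\geq t_{j+1}$.
\item[(c)] $d(H_t,H_{t'})\leq(M\lambda_j)^{0.1}|t-t'|^{0.45}$ for
$|t|,|t'|\leq t_{j+1}$.
\end{enumerate}
These conditions involve only the increments of $H$ in the window.

Let $j$ be good, let $|c|\leq\lambda_j$, and put
$g:=\Dil_{1/\lambda_j}(c^{-1})$. We claim that $a_j(c)$ and $a'_j(c)$ are both
within $3\vartheta$ of $I_j^+(g)-I_j^-(g)$, if $M$ is large. By (b), only the
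times $|t|\leq t_{j+1}$ matter, and there are five errors to estimate.
\begin{itemize}
\item By (c), these parts of the polygons are covered by
$CM^{1+(l+0.1)/0.45}$ balls of radius $\lambda_{j-l}$, for $1\leq l<j$. So the
term $i=j-l$ in \eqref{eq:tower} is at most
$CM^{1+(l+0.1)/0.45-4l}\leq CM^{-l/2}$.
\item By \eqref{eq:stokes}, replacing $\Pi'$ by $\Pi$ costs at most
$Ct_{j+1}(\Lambda/\lambda_j)^4\leq C/M$.
\item By \eqref{eq:sew}, replacing $\Pi$ by the Brownian path costs at most
$Ct_{j+1}(M^{0.1}\lambda_j^{-0.9})^4\leq CM^{-0.2}$.
\item By \eqref{eq:sew} again, the times $|t|\leq t_j$ contribute
$O(M^{-0.35})$.
\item What remains is $I_j^+(gg^+)-I_j^-(gg^-)$, where
$g^\pm:=\Dil_{1/\lambda_j}H_{\pm t_j}$ satisfy $|g^\pm|\leq M^{-0.35}$. By (a),
removing $g^\pm$ costs at most $2\vartheta$.
\end{itemize}
This proves the claim, and hence $\|\Id-\cK_j(e)\|\leq1/4$. For large $M$, a
factor in \eqref{eq:riesz} is thus at most $1/2$ at a good scale, and at most
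$C_1/2$ at any scale. If $N$ is the number of scales which are not good, then
\begin{equation}\label{eq:N}
\|\psi_1(H_0)\|\leq2^{-k}C_1^{N}.
\end{equation}

\subsubsection*{Most scales are good}
We show that, for $M$ large,
\begin{equation}\label{eq:ld}
\E\,C_1^{N}\leq C(3/2)^k .
\end{equation}
The events (a) for different $j$ depend on disjoint increments, so they are
independent. The pair $I_j^\pm$ has the law of the pair $I^\pm$ stopped at time
$M-1/M$. By transience and continuity, (a) fails with probability at most
$2p_0=C_1^{-5}$ when $M$ is large. The number $N_0$ of its failures thus
satisfies $\E\,C_1^{5N_0}\leq2^k$.

For (b) and (c), consider positive times; negative times are treated in the
same way. For $i\geq0$, let $n_i$ be the largest $l\geq1$ for which one of the
following happens on $[t_i,t_{i+1}]$, with $n_i=0$ if there is none:
\begin{itemize}
\item the $0.45$-Hölder constant of $H$ exceeds $M^{l/100}\,t_{i+1}^{0.05}$;
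\item $l<i$ and $H$ visits the closed ball $B(e,5\lambda_{i-l})$.
\end{itemize}
The Hölder constant on a unit interval has all moments. The heat kernel is at
most $Ct^{-Q/2}$, so an occupation time estimate bounds by
$C(\lambda/\sqrt t)^{Q-2}$ the probability of visiting $B(e,\lambda)$ after
time $t$, from any starting point. Therefore
\begin{equation}\label{eq:ni}
\P\bigl(n_i\geq l\bigm|H_t,\ 0\leq t\leq t_{i-1}\bigr)\leq CM^{-l}\qquad(l\geq1),
\end{equation}
with no conditioning when $i=0$.

If (b) fails at the scale $j$, then $n_i\geq i-j$ for some $i>j$, on one of the
two sides. If (c) fails, then $n_i\geq j-i+1$ for some $i\leq j$. Indeed,
otherwise the Hölder constant on $[-t_{j+1},t_{j+1}]$ would be at most
\[
2\lambda_j^{0.1}\sum_{l\geq0}M^{0.06-0.09l}\leq(M\lambda_j)^{0.1}.
\]
So the number of scales $j\leq k$ spoiled by one side is at most
\[
\sum_{i\leq k}3n_i+\sum_{i>k}(n_i-(i-k)+1)_+ .
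\]
Splitting according to the side and to the parity of $i$ gives four sums
$N_1,\dots,N_4$, with $N\leq N_0+\dots+N_4$. Since $n_{i-2}$ is determined at
time $t_{i-1}$, successive conditioning with \eqref{eq:ni} gives
$\E\,C_1^{5N_l}\leq(1+C/M)^{k+3}$ for $l=1,\dots,4$. Hölder's inequality now
yields \eqref{eq:ld}, as $2^{1/5}<3/2$.

\begin{proof}[End of the proof of Proposition \ref{pr:lift}]
The integers $b_0$ and $M$ are now fixed, and $b:=(b_0M)^8$. By \eqref{eq:win},
\eqref{eq:N} and \eqref{eq:ld}, the $w$-th window satisfies
\[
|D_{\mathrm{win}}|\leq C\Lambda^5\sigma(2^{-k}+U_w),\qquad
0\leq U_w\leq C_1^k,\qquad\E U_w\leq C(3/4)^k,
\]
simultaneously for all the sequences $g'$ of the statement. Here $U_w$ depends
only on the increments of $H$ in that window, so the $U_w$ are independent. By
Hoeffding's inequality, their average over the $\sigma$ windows exceeds
$(C+1)(3/4)^k$ with probability at most $\exp(-2\sigma(3/(4C_1))^{2k})$. Since
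$\sigma\geq M^{4k}$, this is at most $\exp(-2^k)$ if $M$ was chosen large
enough. Outside this event and the one excluded earlier,
\[
|D|\leq CT\Lambda^5(3/4)^k\leq CT(0.8)^k .
\]
As $T=b^k$, the proposition follows with a small enough $c_*>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} V. Bally and L. Caramellino, \emph{Asymptotic development for the
CLT in total variation distance}, Bernoulli \textbf{22} (2016), 2442--2485.

\bibitem{BB} T. Bénard and E. Breuillard, \emph{The central limit theorem on
nilpotent Lie groups}, arXiv:2302.06024.

\bibitem{BP} V. Bentkus and G. Pap, \emph{The accuracy of Gaussian
approximations in nilpotent Lie groups}, J. Theoret. Probab. \textbf{9} (1996),
995--1017.

\bibitem{Boc} J. Bochi, \emph{Genericity of zero Lyapunov exponents}, Ergodic
Theory Dynam. Systems \textbf{22} (2002), 1667--1696.

\bibitem{BCH} M. Bonnefont, D. Chafaï and R. Herry, \emph{On logarithmic
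Sobolev inequalities for the heat kernel on the Heisenberg group}, Ann. Fac.
Sci. Toulouse Math. (6) \textbf{29} (2020), 335--355.

\bibitem{BJ} M. Bonnefont and N. Juillet, \emph{Couplings in $L^p$ distance of
two Brownian motions and their Lévy area}, arXiv:1801.04109.

\bibitem{BFH} E. Breuillard, P. Friz and M. Huesmann, \emph{From random walks
to rough paths}, Proc. Amer. Math. Soc. \textbf{137} (2009), 3487--3496.

\bibitem{Dav} A. M. Davie, \emph{KMT theory applied to approximations of SDE},
in Stochastic Analysis and Applications 2014, Springer, 2014, 185--201.

\bibitem{Ein} U. Einmahl, \emph{Extensions of results of Komlós, Major, and
Tusnády to the multivariate case}, J. Multivariate Anal. \textbf{28} (1989),
20--68.

\bibitem{FL} G. Flint and T. Lyons, \emph{Pathwise approximation of SDEs by
coupling piecewise abelian rough paths}, arXiv:1505.01298.

\bibitem{FS} G. B. Folland and E. M. Stein, \emph{Hardy spaces on homogeneous
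groups}, Princeton University Press, 1982.

\bibitem{FK} P. Friz and Y. Kifer, \emph{Almost sure diffusion approximation in
averaging via rough paths theory}, arXiv:2111.05390.

\bibitem{FV} P. Friz and N. Victoir, \emph{Multidimensional stochastic
processes as rough paths}, Cambridge University Press, 2010.

\bibitem{HL} B. Hambly and T. Lyons, \emph{Uniqueness for the signature of a
path of bounded variation and the reduced path group}, Ann. of Math. (2)
\textbf{171} (2010), 109--167.

\bibitem{KMT} J. Komlós, P. Major and G. Tusnády, \emph{An approximation of
partial sums of independent RV's, and the sample DF, I and II}, Z. Wahrsch.
Verw. Gebiete \textbf{32} (1975), 111--131, and \textbf{34} (1976), 33--58.

\bibitem{LV} T. Lyons and N. Victoir, \emph{Cubature on Wiener space}, Proc. R.
Soc. Lond. Ser. A \textbf{460} (2004), 169--198.

\bibitem{Nua} D. Nualart, \emph{The Malliavin calculus and related topics},
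second edition, Springer, 2006.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Limit theorems for
random walks on Lie groups}, Sankhy\=a Ser. A \textbf{35} (1973), 277--294.

\bibitem{Zai} A. Yu. Zaitsev, \emph{Multidimensional version of the results of
Komlós, Major and Tusnády for vectors with finite exponential moments}, ESAIM
Probab. Statist. \textbf{2} (1998), 41--108.

\end{thebibliography}

\end{document}
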